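# A Short Proof of the Delta Method for Nonparametric Kernel Functionals, with a Correction for Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the generalized delta method of Aït-Sahalia [1994] for stationary data with summable β-mixing coefficients, with the conventions on the norm and the bandwidth made explicit. The root-n part needs no new assumption on the dependence, and neither does the slower-than-root-n part for independent data. For dependent data, that second part is false under mixing alone. It is proved here under one condition on pairs of observations, which holds at almost every choice of evaluation points whenever univariate data have no ties. A multivariate version follows under further regularity conditions.

Keywords: Delta Method, Kernel Estimation, Absolute Regularity, Generalized Functions, Central Limit Theorem.

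## 1. Introduction

The delta method reads the limit law of a plug-in estimator from the derivative of the functional being estimated. Aït-Sahalia [1994] extended it to kernel plug-ins whose derivative may be a generalized function. His theorem has two parts. An ordinary derivative gives the root-n rate and a long-run variance. A derivative with Dirac terms gives a slower rate and the same variance as for independent data.

The original proof obtains weak convergence of the smoothed empirical process from Vapnik–Chervonenkis theory and the theorem of Arcones and Yu [1994], and then integrates against the Gaussian limit. For Dirac terms, it asserts that the serial covariances are negligible and invokes an unspecified central limit theorem for a dependent array.

That array is the main difficulty. For the density at a point it has been studied by Robinson [1983], by Bosq, Merlevède and Peligrad [1999], and by El Machkouri [2010], among others. The shortest complete argument I know is El Machkouri's. It combines Lindeberg replacement, conditional expectations, and covariance inequalities of Rio and Serfling type. It requires joint densities and strong mixing coefficients with $\sum_k k\,\alpha(k)<\infty$, a rate that the original assumptions do not supply.

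The present proof treats the general functional and needs only $\sum_k\beta_k<\infty$. It rests on two observations. First, the dependence between pairs of observations adds up to one finite measure, which controls both the Taylor remainder and the variances. Second, a block of $\varepsilon/h$ observations seldom visits a window of width $h$ twice. Its kernel sum can therefore be clipped at a fixed level, which reduces the Dirac case to the bounded case. No empirical process theory, martingale theory or limit theorem for dependent variables is quoted.

The second part of the theorem cannot be proved literally as printed: Example 4 is a geometrically mixing chain that triples the variance. I therefore assume, with absolute values, the negligibility that the original proof asserts (Assumption D below). If joint densities exist, as that proof supposes, D is automatic outside a null set of evaluation points.

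Several ingredients are borrowed. Lemma 1 is an array form of Ibragimov's [1962] theorem for bounded variables, proved with the blocks of Bernstein [1927] and the total variation comparison of Volkonskii and Rozanov [1959]. Integrated variance bounds under $\sum\beta_k<\infty$ are due to Viennet [1997]. Newey [1994] reduces kernel functionals to sample averages for independent data. Assumption D is a weighted form of the dependence index of Castellana and Leadbetter [1986], and the rarity of double visits is the idea behind Leadbetter's [1974] condition D′. I have not seen the clipping estimate of Lemma 2 elsewhere.

Section 2 states the theorem. Section 3 examines Assumption D through examples, and Section 4 concludes. The Appendix contains the multivariate statement and all proofs.

## 2. The Delta Method with Generalized Derivatives

### 2.1 Assumptions

Let $(X_i)_{i\in\mathbb Z}$ be real random variables with density $f$ and cdf $F$. Let $\beta_k$ be the total variation distance (the supremum over events) between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws.

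**Assumption A1:** The sequence is strictly stationary and $\sum_{k\ge1}\beta_k<\infty$.

This is weaker than the original requirement that $k^\delta\beta_k\to0$ for some $\delta>1$.

**Assumption A2:** The derivatives of $f$ of orders $0,\dots,s$ are continuous, bounded and in $L^2$.

**Assumption A3:** The integer $r=s\ge2$ is even. The kernel $K$ is even, $\int K=1$, its moments of orders $1,\dots,r-1$ vanish, and $\int|u|^r|K(u)|\,du<\infty$. Its derivatives of orders $0,\dots,s$ are continuous and in $L^2$.

**Assumption A4(e,m):** The integer $m$ satisfies $0\le m\le e/2$, and the bandwidth $h=h_n$ satisfies $n^{1/2}h^e\to0$ and $n^{1/2}h^{2m}\to\infty$.

With $G(x)=\int_{-\infty}^xK$, the estimator is $\hat F_n(x)=n^{-1}\sum_{i=1}^nG((x-X_i)/h)$.

Let $\nu_k$ be the law of $(X_0,X_k)$ minus the product of its marginals. Put
$$\nu=\sum_{k\ge1}|\nu_k|,\qquad \Gamma(g)=\iint|g(x)g(x')|\,\nu(dx,dx').$$
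The measure $\nu$ has mass at most $2\sum\beta_k<\infty$. If the joint densities $f_k$ of $(X_0,X_k)$ exist, $\nu$ has density $\sum_k|f_k(x,x')-f(x)f(x')|$.

### 2.2 Functional Differentiation

Let
$$\|H\|_{L(2,m)}=\|H\|_{L^2(I)}+\sum_{j=1}^m\|H^{(j)}\|_{L^2(\mathbb R)}.$$
Here $I$ is any bounded interval, and $I=\mathbb R$ is also allowed if $EX_0^2<\infty$. A convention is needed because, with heavy tails, $\hat F_n-F$ need not belong to $L^2(\mathbb R)$.

The only feature of $L(2,m)$-Hadamard differentiability used below is the expansion
$$\Phi[F+H]=\Phi[F]+\Lambda(H)+O\big(\|H\|_{L(2,m)}^2\big)\quad\text{as }\|H\|_{L(2,m)}\to0,\tag{1}$$
where $\Lambda(H)=\int\varphi\,dH$ and $\varphi$ is the functional derivative. The plug-in $\Phi[\hat F_n]$ is understood to be a well-defined random variable.

### 2.3 Generalized Functions

Call a bounded Borel function $b$ *regular* if it is continuous almost everywhere and $z\mapsto\int b(x)f(x+z)\,dx$ has bounded continuous derivatives up to order $r$. By A2 this covers the original class $C^{-1}$ of bounded cadlag functions on $[0,1]$, extended by zero. It also covers indicators of half-lines, bounded cadlag functions in $L^2(\mathbb R)$, and all bounded cadlag functions if the derivatives of $f$ are integrable.

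A derivative in $C^{-q}$, $q\ge2$, adds Dirac masses and their derivatives up to order $q-2$. Thus, for distinct points $y_1,\dots,y_L$ and a regular $b$,
$$\Lambda(H)=\int b\,dH+\sum_{l=1}^L\sum_{j=0}^{q-2}\alpha_{lj}H^{(j+1)}(y_l).\tag{2}$$
Write $\alpha_l=\alpha_{l,q-2}$. By Leibniz's rule this is, up to sign, the original coefficient $\alpha_l[F](y_l)$.

### 2.4 The Generalized Delta Method

**Assumption D:** $\Gamma(w_n)=o(h)$, where $w_n(t)=\sum_l\big|\alpha_lK^{(q-2)}((y_l-t)/h)\big|$.

**Theorem:** *Assume A1–A3 and (1).*

*(i) If $\varphi=b$ is regular, then under A4(r,m),*
$$n^{1/2}\{\Phi[\hat F_n]-\Phi[F]\}\xrightarrow{d}\mathcal N(0,V),\qquad V=\operatorname{Var}b(X_0)+2\sum_{k\ge1}\operatorname{Cov}(b(X_0),b(X_k)).$$

*(ii) If $\Lambda$ has the form (2) with $2\le q\le s$, then under A4(r+1/2,m), $nh\to\infty$ and D,*
$$n^{1/2}h^{(2q-3)/2}\{\Phi[\hat F_n]-\Phi[F]\}\xrightarrow{d}\mathcal N(0,V),\qquad V=\int\big(K^{(q-2)}\big)^2\;\sum_{l=1}^L\alpha_l^2f(y_l).$$

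The condition $nh\to\infty$ follows from A4 unless $m=0$. The normalization and variance in (ii) agree with Example 5 of the original. Its main display, in the version available to me, omits the factors $n^{1/2}$ and $f(y_l)$ and has $K^{(q)}$ in place of $K^{(q-2)}$.

## 3. Examples

Let $J_\rho$ be the set of points within distance $\rho$ of $\{y_1,\dots,y_L\}$. Under A1–A3, Assumption D holds for every $q\le s$ and every $h\to0$ as soon as
$$\nu(J_\rho\times J_\rho)=o(\rho)\quad\text{as }\rho\to0.\tag{3}$$

**Example 1: Independent Data**

Here $\nu=0$, so D is no restriction. More generally, (3) holds if $\nu$ has a bounded density near the points $(y_l,y_{l'})$.

**Example 2: Bounded Joint Densities**

Condition (3) holds if $k^2\beta_k\to0$ and the $f_k$ are bounded near those points, uniformly in $k$.

**Example 3: Almost Every Location**

Suppose only that A1 holds and that $P(X_0=X_k)=0$ for all $k\ge1$. Then (3) holds for Lebesgue-almost every $(y_1,\dots,y_L)$. The exceptional set depends only on the law of the data.

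**Example 4: Failure under Mixing Alone**

Let $f$ be the standard normal density, and cut the line into cells at $0$ and at the points $\pm1/j$, $j\ge1$. At each date toss a fair coin. On heads, draw the next observation from $f$. On tails, draw it from $f$ conditioned on the current cell. The stationary chain has marginal $f$, has joint densities at all lags, and satisfies $\beta_k\le2^{-k}$.

Take $\Phi[F]=f(0)$, $m=2$, a compactly supported kernel satisfying A3 with $r=4$, and a bandwidth satisfying A4(r+1/2,m). All the original hypotheses hold, yet
$$(nh)^{1/2}\{\Phi[\hat F_n]-\Phi[F]\}\xrightarrow{d}\mathcal N\Big(0,\;3f(0)\int K^2\Big).$$
So D cannot be dropped, and the exceptional set in Example 3 can be nonempty. Sköld and Roberts [2003] found a similar inflation caused by repeated values in Metropolis–Hastings output.

## 4. Conclusions

Both parts of the generalized delta method follow from a central limit theorem for bounded variables. For regular derivatives it is applied to single observations, and for Dirac derivatives to clipped block sums. Serial dependence disappears from the second limit under a local condition on pairs, which even geometric mixing does not imply.

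## References

Aït-Sahalia, Y. [1994], "The Delta Method for Nonparametric Kernel Functionals," working paper, University of Chicago.

Arcones, M.A. and B. Yu [1994], "Central Limit Theorems for Empirical and U-Processes of Stationary Mixing Sequences," *Journal of Theoretical Probability*, 7, 47–71.

Bernstein, S. [1927], "Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes," *Mathematische Annalen*, 97, 1–59.

Bosq, D., F. Merlevède and M. Peligrad [1999], "Asymptotic Normality for Density Kernel Estimators in Discrete and Continuous Time," *Journal of Multivariate Analysis*, 68, 78–95.

Castellana, J.V. and M.R. Leadbetter [1986], "On Smoothed Probability Density Estimation for Stationary Processes," *Stochastic Processes and their Applications*, 21, 179–193.

El Machkouri, M. [2010], "Asymptotic Normality of the Parzen-Rosenblatt Density Estimator for Strongly Mixing Random Fields," arXiv:1008.1342.

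Ibragimov, I.A. [1962], "Some Limit Theorems for Stationary Processes," *Theory of Probability and its Applications*, 7, 349–382.

Leadbetter, M.R. [1974], "On Extreme Values in Stationary Sequences," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 28, 289–303.

Newey, W.K. [1994], "Kernel Estimation of Partial Means and a General Variance Estimator," *Econometric Theory*, 10, 233–253.

Robinson, P.M. [1983], "Nonparametric Estimators for Time Series," *Journal of Time Series Analysis*, 4, 185–207.

Sköld, M. and G.O. Roberts [2003], "Density Estimation for the Metropolis–Hastings Algorithm," *Scandinavian Journal of Statistics*, 30, 699–718.

Viennet, G. [1997], "Inequalities for Absolutely Regular Sequences: Application to Density Estimation," *Probability Theory and Related Fields*, 107, 467–492.

Volkonskii, V.A. and Yu.A. Rozanov [1959], "Some Limit Theorems for Random Functions I," *Theory of Probability and its Applications*, 4, 178–197.

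## Appendix

### The Multivariate Statement

For data in $\mathbb R^d$, read A1–A4 with partial derivatives and mixed moments, and write $\dot H$ for the density of $H$. The norm in (1) sums the $L^2$ norms, over a bounded box, of the partial derivatives of $H$ of order at most $m$. Those that are $\dot H$ or its derivatives may instead be measured over $\mathbb R^d$.

Since A2 and A3 do not control partial integrals, assume also that $F$ has bounded continuous derivatives up to order $m+r/2$, and $G$ up to order $m$. This is automatic if $f$ and $K$ have compact support and $2m\le r$.

(i) The first part holds unchanged.

(ii) Let $2\le q\le s$, let $b$ be regular, and let
$$\Lambda(H)=\int b\,dH+\sum_{l=1}^L\int\alpha_l(v)\,\partial_u^{\Delta_l}\dot H(y_l,v)\,dv,\qquad\max_l|\Delta_l|=q-2.$$
Term $l$ splits a point as $(u,v)$, with $d_l\ge1$ coordinates in $u$. The function $\alpha_l$ is bounded and integrable (a constant if $d_l=d$). Among the terms with $|\Delta_l|=q-2$, let $L^*$ index those with the largest $d_l$, and call that value $d^*$. Put $\gamma=d^*+2q-4$ and
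$$K_l(u)=\int\partial_u^{\Delta_l}K(u,z)\,dz,\qquad g_l(u,v)=\int\alpha_l(v+hz)\,(\partial_u^{\Delta_l}K)\Big(\frac{y_l-u}h,z\Big)dz.$$
Assume A4$(r+d^*/2,m)$, $nh^{d^*}\to\infty$, and the following:

- (a) Each function $u\mapsto\int|\partial_u^{\Delta_l}K(u,z)|\,dz$ is bounded and integrable.
- (b) The terms outside $L^*$ are of lower order: $d_l+2|\Delta_l|<\gamma$ and $\Gamma(g_l)=O(h^{d_l})$.
- (c) $\Gamma(\sum_{l\in L^*}|g_l|)=o(h^{d^*})$.

The conditions on $\Gamma$ are void for independent data. Then $(nh^\gamma)^{1/2}\{\Phi[\hat F_n]-\Phi[F]\}\xrightarrow{d}\mathcal N(0,V)$, with
$$V=\sum_{l\sim l'}\int K_lK_{l'}\,du\int\alpha_l(v)\alpha_{l'}(v)f(y_l,v)\,dv.$$
The sum is over ordered pairs in $L^*$ carried by the same affine subspace $\{u=y_l\}$. If these subspaces are distinct, only the diagonal terms of the original formula remain.

### Proof of Theorem

Write $S_n(g)=n^{-1/2}\sum_{i=1}^n\{g(X_i)-Eg(X_i)\}$. Two bounds follow at once from the definitions. If $Y$ and $Y'$ are bounded functions of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ respectively, then
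$$|\operatorname{Cov}(Y,Y')|\le2\beta_k\|Y\|_\infty\|Y'\|_\infty.\tag{4}$$
For bounded $g$, we have $\sum_{k\ge1}|\operatorname{Cov}(g(X_0),g(X_k))|\le\Gamma(g)$, so
$$|\operatorname{Var}S_n(g)-\operatorname{Var}g(X_0)|\le2\Gamma(g).\tag{5}$$

**Lemma 1 (Bounded Sums):** *For each $n$, let $(Z_{n,j})_j$ be stationary with mixing coefficients at most $\beta_k$, and let all $Z_{n,j}$ be bounded by one constant. Let $N=N_n\to\infty$ and $W_n=N^{-1/2}\sum_{j=1}^N(Z_{n,j}-EZ_{n,j})$. Then for every real $\theta$,*
$$Ee^{i\theta W_n}-e^{-\theta^2\operatorname{Var}(W_n)/2}\to0.$$

*Proof.* By (4) the autocovariances of row $n$ are $O(\beta_k)$, uniformly in $n$. Their sum $\sigma_n^2$ over all lags is therefore bounded. Any $a$ terms of the row have a sum with variance $O(a)$. For $a\to\infty$ consecutive terms, the variance is $a(\sigma_n^2+o(1))$. In particular $\operatorname{Var}W_n=\sigma_n^2+o(1)$.

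Cut $\{1,\dots,N\}$ into $M=\lfloor N/(a+a')\rfloor$ blocks of length $a=\lceil\varepsilon\sqrt N\rceil$, separated by gaps of length $a'=\lceil\varepsilon^2\sqrt N\rceil$. Since $\beta_k$ is nonincreasing and summable, $k\beta_k\to0$. We may thus let $\varepsilon\to0$ so slowly that $a'\to\infty$ and $M\beta_{a'}\le\varepsilon^{-3}a'\beta_{a'}\to0$.

The $o(N)$ indices outside the blocks contribute $o(1)$ to $W_n$ in $L^2$. Detaching the blocks one at a time shows that their joint law is within $M\beta_{a'}$ of the product law in total variation. The contribution of one block to $W_n$ is centered, is bounded by $O(\varepsilon)$, and has variance $(\sigma_n^2+o(1))/M$. Hence
$$Ee^{i\theta W_n}=\Big(1-\frac{\theta^2\sigma_n^2+o(1)}{2M}\Big)^M+o(1)=e^{-\theta^2\sigma_n^2/2}+o(1).\qquad\blacksquare$$

**Lemma 2 (Localized Sums):** *Let $\eta=\eta_n\to0$ with $n\eta\to\infty$. Let $g=g_n$ be uniformly bounded functions with*
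$$E|g(X_0)|=O(\eta),\qquad Eg(X_0)^2/\eta\to V,\qquad\Gamma(g)=o(\eta).$$
*Then $Y_n=\eta^{-1/2}S_n(g)\xrightarrow{d}\mathcal N(0,V)$.*

*Proof.* Rescale so that $|g|\le1$. By (5), $\operatorname{Var}Y_n\to V$. Fix $\varepsilon>0$ and put $p=\lceil\varepsilon/\eta\rceil$ and $N=\lfloor n/p\rfloor\sim n\eta/\varepsilon$. Constants $C$ below do not depend on $\varepsilon$. Define the block sums, their clipped versions and the excesses by
$$U_j=\sum_{(j-1)p<i\le jp}g(X_i),\qquad T_j=\max\{-1,\min\{U_j,1\}\},\qquad R_j=U_j-T_j.$$

*The excess is small.* Let $A=\sum_{i=1}^p|g(X_i)|$. If $A\le1$ then $R_1=0$. Otherwise $R_1^2\le(A-1)^2\le A^2-A$. Since $A\ge\sum_{i=1}^p g(X_i)^2$, in both cases $R_1^2\le\sum_{i\ne i'}|g(X_i)g(X_{i'})|$. Therefore
$$ER_1^2\le(pE|g(X_0)|)^2+2p\,\Gamma(g)\le C\varepsilon^2+o(1).$$

*Excesses in nonadjacent blocks are nearly uncorrelated.* By bilinearity,
$$\operatorname{Cov}(R_0,R_k)=\operatorname{Cov}(U_0,U_k)-\operatorname{Cov}(T_0,U_k)-\operatorname{Cov}(R_0,T_k).$$
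The first term is a sum of covariances of pairs of observations. Each of the other two has one factor bounded by $1$ and one bounded by $p$. So (4) and the monotonicity of $\beta_k$ give
$$\sum_{k\ge2}|\operatorname{Cov}(R_0,R_k)|\le p\,\Gamma(g)+4p\sum_{k\ge1}\beta_{kp}\le p\,\Gamma(g)+8\sum_{i>p/2}\beta_i\to0.$$

The covariances at lags $0$ and $\pm1$ are at most $ER_1^2$. Hence $\operatorname{Var}\sum_{j=1}^NR_j\le N(C\varepsilon^2+o(1))=n\eta\,(C\varepsilon+o(1))$. The last $n-Np<p$ terms $g(X_i)$ have a sum with variance $O(p\eta)=o(n\eta)$, by (5). Thus
$$\limsup_n E(Y_n-W_n)^2\le C\varepsilon,\qquad\text{where }W_n=(n\eta)^{-1/2}\sum_{j=1}^N(T_j-ET_j).$$

Lemma 1 applies to $W_n$, with $Z_{n,j}=(N/(n\eta))^{1/2}T_j$. Replacing $W_n$ by $Y_n$ changes each of the two terms in its conclusion by at most $|\theta|\,\|Y_n-W_n\|_2$. So $\limsup_n|Ee^{i\theta Y_n}-e^{-\theta^2V/2}|\le C|\theta|\sqrt\varepsilon$, and $\varepsilon$ is arbitrary. $\blacksquare$

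The rest is calculus. Let $c_n=1$ in case (i) and $c_n=h^{q-3/2}$ in case (ii). We have $\Lambda(\hat F_n)=n^{-1}\sum_i\omega_n(X_i)$, where
$$\omega_n(t)=\int K(u)\,b(t+hu)\,du+\sum_{l,j}\alpha_{lj}h^{-j-1}K^{(j)}\Big(\frac{y_l-t}h\Big).\tag{6}$$
The sum is absent in case (i).

**Lemma 3 (Linearization):** *Under the hypotheses of either part of the Theorem, with D omitted,*
$$c_nn^{1/2}\{\Phi[\hat F_n]-\Phi[F]\}=c_nS_n(\omega_n)+o_p(1).$$

*Proof.* Let $\psi$ take values in $\mathbb R$ or $L^2$ and have a bounded continuous derivative of order $k$, where $1\le k\le r$. Taylor's formula and the moment conditions on $K$ give
$$\int K(u)\psi(hu)\,du-\psi(0)=O(h^k).\tag{7}$$

*Bias.* For $\psi(z)=\Lambda(F(\cdot+z))$, the left side of (7) is $E\omega_n(X_0)-\Lambda(F)$. We may take $k=r$ in case (i) and $k=r-q+2$ in case (ii). After multiplication by $c_nn^{1/2}$, the bias is $O(n^{1/2}h^r)$ and $O(n^{1/2}h^{r+1/2})$ respectively. It vanishes by A4.

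*Remainder.* Let $0\le j\le m$. As $2m$ and $r$ are integers, A4 forces $m\le r/2$. Apply (7) in $L^2$ to $\psi(z)=F^{(j)}(\cdot+z)-F^{(j)}$ with $k=r/2$. This gives $\|E\hat F_n^{(j)}-F^{(j)}\|_2^2=O(h^r)$.

Next apply (5) to $g_x(t)=h^{-j}G^{(j)}((x-t)/h)$ and integrate in $x$, over a bounded $I$ if $j=0$ and over $\mathbb R$ otherwise. By the Cauchy–Schwarz inequality in $x$,
$$n\int\operatorname{Var}\hat F_n^{(j)}(x)\,dx\le\big(1+2\nu(\mathbb R^2)\big)\sup_t\int g_x(t)^2dx=O(h^{-2j}).$$
Since $n^{-1}h^{-2m}=o(n^{-1/2})$ by A4, we obtain
$$E\|\hat F_n-F\|_{L(2,m)}^2=o(n^{-1/2})+O(h^r).$$
This tends to zero, and still does after multiplication by $c_nn^{1/2}$. Now (1) gives the claim.

If $I=\mathbb R$ and $EX_0^2<\infty$, only the variance for $j=0$ needs another argument. With $F_n$ the empirical cdf, $\|\hat F_n-E\hat F_n\|_2\le\|K\|_1\|F_n-F\|_2$. Also $\operatorname{Var}F_n(x)\le\min\{C/n,\,P(|X_0|\ge|x|)\}$. By dominated convergence,
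$$n^{1/2}E\|F_n-F\|_2^2\le\int\min\{C,\;nP(|X_0|\ge n^{1/2}|u|)\}\,du\to0.\qquad\blacksquare$$

The last lemma is immediate for the usual kernels. It is included so that nothing beyond A3 has to be assumed.

**Lemma 4 (Kernel Tails):** *For $0\le j\le s-2$, $|K^{(j)}(x)|\le C(1+|x|)^{-6/5}$.*

*Proof.* By symmetry and continuity it suffices to take $x\ge1$. Put $\tau=x^{-4/5}$, and let $Q$ be the Taylor polynomial of $K$ at $x$ of degree $s-1$. Since $K^{(s)}\in L^2$, we have $|K-Q|\le C\tau^{s-1/2}$ on $[x,x+\tau]$. Equivalence of norms on polynomials of degree less than $s$, rescaled to this interval, gives
$$|K^{(j)}(x)|\le C\tau^{-j-1}\int_x^{x+\tau}|Q|\le C\tau^{1-s}\big(x^{-s}+\tau^{s+1/2}\big)=C\big(x^{-(s+4)/5}+x^{-6/5}\big).$$
The middle step uses $\int|u|^s|K|<\infty$. Since $s\ge2$, the bound follows. $\blacksquare$

**(i)** The functions $\omega_n$ are uniformly bounded and converge to $b$ at each of its continuity points, hence almost everywhere. Each autocovariance of $\omega_n(X_i)$ therefore converges to that of $b(X_i)$, and is $O(\beta_k)$ uniformly in $n$ by (4). So $\operatorname{Var}S_n(\omega_n)\to V$. Lemmas 1 and 3 give the result.

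**(ii)** Put $\kappa=K^{(q-2)}$ and $g_n(t)=\sum_l\alpha_l\kappa((y_l-t)/h)$. By (6) and Lemma 4, $h^{q-1}\omega_n=g_n+O(h)$ uniformly. By (5) the error contributes $O(h^2)$ to the variance of $S_n$, so
$$c_nS_n(\omega_n)=h^{-1/2}S_n(g_n)+o_p(1).$$

By Lemma 4, $\kappa$ is bounded, integrable and vanishes at infinity. Hence $g_n$ is uniformly bounded and $E|g_n(X_0)|=O(h)$. By dominated convergence,
$$\frac{Eg_n(X_0)^2}h=\sum_{l,l'}\alpha_l\alpha_{l'}\int\kappa(u)\,\kappa\Big(u+\frac{y_{l'}-y_l}h\Big)f(y_l-hu)\,du\to V.$$
Finally $\Gamma(g_n)\le\Gamma(w_n)=o(h)$. Lemma 2 with $\eta=h$ and Lemma 3 complete the proof. $\blacksquare$

### Proof of the Multivariate Statement

Lemmas 1 and 2 do not involve the dimension. Lemma 3 holds with $c_n=1$ in case (i) and $c_n=h^{\gamma/2}$ in case (ii), for the following reasons.

- For norms over the box, the bounds on the derivatives of $F$ and $G$ give the same two remainder estimates, with (7) applied pointwise.
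- For derivatives of the density over $\mathbb R^d$, the $L^2$ argument applies because $m-d+r/2\le s$.
- In case (ii), the scaled bias and $c_nn^{1/2}h^r$ are both $O(n^{1/2}h^{r+d^*/2})$.

Part (i) follows as before.

In part (ii), term $l$ contributes $h^{-d_l-|\Delta_l|}g_l$ to $\omega_n$. By (a), $g_l$ is uniformly bounded and $\int|g_l|=O(h^{d_l})$. By (5) and (b), a term outside $L^*$ has scaled variance $O(h^{\gamma-d_l-2|\Delta_l|})\to0$. The regular part has scaled variance $O(h^\gamma)$. What remains is $h^{-d^*/2}S_n(\sum_{l\in L^*}g_l)$. In view of (c), Lemma 2 applies with $\eta=h^{d^*}$ once the second moment is identified.

By continuity of translations in $L^1$, each $g_l$ with $l\in L^*$ differs from $K_l((y_l-u)/h)\alpha_l(v)$ by $o(h^{d^*})$ in $L^1$. All these functions and $f$ are uniformly bounded, so we may make this replacement in $h^{-d^*}E[g_l(X_0)g_{l'}(X_0)]$.

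If $l\sim l'$, dominated convergence gives the corresponding summand of $V$. Otherwise, restrict $K_l\alpha_l$ and $K_{l'}\alpha_{l'}$ to large fixed boxes, at a cost that is arbitrarily small uniformly in $n$. The two rescaled supports then meet in a set of volume $O(h^{d^*+1})$, so the limit is zero. $\blacksquare$

### Proofs for the Examples

*Condition (3) implies D.* By Lemma 4, $w_n(x)w_n(x')\le C(1+\rho/h)^{-6/5}$, where $\rho$ is the least radius for which $x,x'\in J_\rho$. Fubini's theorem gives
$$\frac{\Gamma(w_n)}h\le C\int_0^\infty\frac{\nu(J_{hu}\times J_{hu})}h\,(1+u)^{-11/5}du.$$
By (3) and the finiteness of $\nu$, the fraction in the integrand tends to zero and is at most $Cu$. Dominated convergence applies.

*Example 1.* A locally bounded density gives $\nu(J_\rho\times J_\rho)=O(\rho^2)$.

*Example 2.* For small $\rho$, $|\nu_k|(J_\rho\times J_\rho)\le\min\{C\rho^2,2\beta_k\}$. Splitting the sum at $k=\varepsilon/\rho$ bounds it by $C\varepsilon\rho+o(\rho)$, for every $\varepsilon>0$.

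*Example 3.* We use Lebesgue's differentiation theorem: for a finite Borel measure on Euclidean space, the ratio of mass to volume of small centered cubes converges almost everywhere to the density of its absolutely continuous part. Thus, for almost every choice of points, the squares centered at $(y_l,y_{l'})$ with $l\ne l'$ have $\nu$-mass $O(\rho^2)$.

For squares on the diagonal, let $\mu_j$ be the first marginal of $\nu$ restricted to $\{|x-x'|\le1/j\}$, and let $\mu_j'$ be the density of its absolutely continuous part. For almost every $y$,
$$\limsup_{\rho\to0}\frac{\nu([y-\rho,y+\rho]^2)}{2\rho}\le\inf_j\mu_j'(y).$$
The absence of ties gives $\int\mu_j'\le\nu\{|x-x'|\le1/j\}\to\nu\{x=x'\}=0$. So the infimum vanishes almost everywhere.

*Example 4.* By Lemma 3 it suffices to study $S_n(g)$ with $g(t)=h^{-1/2}K(t/h)$. Condition on the coins. They cut the sample into independent runs, within which every observation has density $f$. The run lengths $\lambda_j$ are geometric with mean 2 and second moment 6, apart from truncation of the last run. Almost surely, therefore, $n^{-1}\sum\lambda_j^2\to3$ and $n^{-1}\sum\lambda_j^3=O(1)$.

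Cells that meet the support of $g$ have length $O(h^2)$, so $g$ varies by $O(h^{1/2})$ on any cell. Replace each observation by the first one of its run. This changes $S_n(g)$ by a centered variable with conditional variance $O(h\,n^{-1}\sum\lambda_j^2)\to0$.

What remains is $n^{-1/2}\sum_j\lambda_j\{g(\xi_j)-Eg(\xi_j)\}$, where the $\xi_j$ are independent with density $f$. Its variance tends to $3f(0)\int K^2$, and the third absolute moments of its terms add up to $O((nh)^{-1/2})\to0$. Lyapunov's theorem gives the stated limit conditionally on the coins, and hence unconditionally. $\blacksquare$
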